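\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1in,bottom=1.3in,left=1.2in,right=1.2in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Square-Root Law for Deterministic Black-Box Time Parallelism in Implicit Diffusion with Varying Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Implicit diffusion operators, such as those that model covariances in data assimilation, require $\ell$ linear systems to be solved in sequence. All-at-once methods treat these systems simultaneously, usually at the price of extra work. We determine how much can be gained when the blocks $A_1,\dots,A_\ell$ are arbitrary symmetric matrices with eigenvalues in $[1,\kappa]$. We consider deterministic methods, in exact arithmetic, that access the blocks only through rounds of $p$ parallel matrix--vector products, and we take the worst case over blocks of any dimension. For $\ell\ge4$, $\kappa\ge2$, $1\le p\le\ell$ and $\eps\le1/20$, the optimal number of rounds for applying $A_\ell^{-1}\cdots A_1^{-1}$ to a unit vector with error $\eps$ is, up to absolute constants,
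\[
\ell\sqrt{\kappa}\,\Big(\sqrt{\lambda/p}+\lambda/p\Big),\qquad \lambda=\ln(1/\eps).
\]
The best speed-up is therefore linear up to about $\lambda$ processors, and grows like $\sqrt p$ thereafter. If each processor may instead perform an exact shifted solve with one block, the optimal number of rounds is of order $\ell\min\{1,\sqrt{\lambda/p}\}$. The lower bounds rest on a trade-off between work and rounds, which we prove by hiding a transport equation inside symmetric diffusion steps. They are attained by linear methods that use no inner products.
\end{abstract}

\section{Introduction}

In variational ocean data assimilation, a covariance matrix is often applied by taking several implicit steps of a diffusion equation \cite{WTP}. Each step solves a symmetric positive definite (SPD) system whose right-hand side is the result of the previous step. To work on the steps simultaneously, Weaver et al.\ \cite{WGTCP} collect them in one all-at-once system. Allowing the matrix to change from step to step, this system is
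\begin{equation}\label{eq:system}
\begin{pmatrix} A_1\\ -I&A_2\\ &\ddots&\ddots\\ &&-I&A_\ell\end{pmatrix}
\begin{pmatrix}x_1\\x_2\\\vdots\\x_\ell\end{pmatrix}
=\begin{pmatrix}x_0\\0\\\vdots\\0\end{pmatrix},
\qquad A_j=A_j^\top\in\mathbb R^{N\times N},\quad I\preceq A_j\preceq\kappa I .
\end{equation}
It is also the backward Euler discretization of a linear diffusion equation with time-dependent coefficients.

Tabeart, G\"urol, Pearson and Weaver \cite{TGPW} solve \eqref{eq:system} with identical blocks by Chebyshev semi-iteration, using inner iterations to apply a block $\alpha$-circulant preconditioner \cite{LinNg}. They measure cost in matrix--vector products, study how to spend a limited budget of them, and stress the value of a solver that is a fixed linear operator. They close by observing that their spectral bounds fail when the blocks vary and the preconditioner uses a representative block $\widehat A$. Their work leads to a question that does not depend on any particular preconditioner: for a given budget, how much can time parallelism accelerate the solution of \eqref{eq:system}?

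Earlier results mainly concern the situation in which every block is available in every round. Neum\"uller and Smears \cite{NS} obtain iteration counts independent of $\ell$ when the matrices $A_j-I$ are uniformly spectrally equivalent to one SPD matrix. For general positive real systems, splitting methods converge at a rate governed by the square root of the condition number of the symmetric part \cite{BGN,CW}. In the quantum query model, quadratic fast-forwarding has recently been obtained for ordered products of noncommuting projections and positive contractions \cite{FQSP}; see also \cite{HJ,Passive}. A quantum query can address all factors in superposition, so these results are analogues of having $\ell$ processors. As for lower bounds, Worley \cite{Worley} derives logarithmic limits on parallel time from data dependence, Nemirovsky \cite{Nem} treats a single linear system, and Woodworth and Srebro \cite{WS} bound the total work for minimizing a sum of functions. None of these results determines the extra work that a reduction in parallel time must cost for \eqref{eq:system}.

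In this paper we determine that cost for deterministic black-box methods, up to absolute constants. Let $\ell\ge4$, $\kappa\ge2$ and $\eps\le1/20$. If a method computes $x_\ell$ to accuracy $\eps\|x_0\|$ for every system \eqref{eq:system}, using $W$ matrix--vector products arranged in $R$ rounds, then
\begin{equation}\label{eq:WR}
W R\;\ge\;10^{-4}\,\kappa\,\ell^2\ln(1/\eps).
\end{equation}
The method may be nonlinear, may allocate its budget adaptively, and pays nothing for communication or other arithmetic. With a matching algorithm, this gives the optimal parallel time for every number of processors from $1$ to $\ell$. We also settle the corresponding problem in which exact shifted solves have unit cost.

In Section~\ref{sec:model} we define the cost models and state the main theorem. In Section~\ref{sec:lower} we prove the lower bounds, and in Section~\ref{sec:upper} we construct linear methods that attain them. Section~\ref{sec:ext} treats averaged preconditioners and smooth coefficients. Section~\ref{sec:conc} contains our conclusions and the limitations of the results.

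\section{Time-parallel solvers with a limited budget}\label{sec:model}

\subsection{Cost models}

An \emph{instance} consists of a dimension $N$, blocks as in \eqref{eq:system}, and a unit vector $x_0$. All norms are Euclidean or spectral. A \emph{method} is given $\ell$, $\kappa$, $N$ and $x_0$, and proceeds in $R\ge1$ rounds. In each round it submits a list of queries, chosen deterministically from the answers in earlier rounds. We consider two kinds of query.
\begin{itemize}
\item In the \emph{product model}, a query $(j,y)$ returns $A_jy$.
\item In the \emph{solve model}, a query $(j,g,y)$ returns $g(A_j)y$, where $g$ is any real function on $[1,\kappa]$. This includes exact solves and matrix exponentials. A solve with a complex shift takes a bounded number of simultaneous queries.
\end{itemize}
The \emph{work} $W$ is a bound on the total number of queries in any run. The method \emph{uses $p$ processors} if it submits at most $p$ queries per round, so that we may take $W=pR$. All other operations are exact and free. The method has \emph{accuracy} $\eps$ if its output satisfies $\|\widetilde x_\ell-x_\ell\|\le\eps$ on every instance.

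Krylov methods for \eqref{eq:system} belong to the product model. So does the nested Chebyshev approach of \cite{TGPW} when $\widehat A$ is one of the blocks. Parareal \cite{LMT} and multigrid reduction in time \cite{MGRIT} belong to the solve model when each coarse step is a function of a single block.

\subsection{Optimal number of rounds}

Let $R_{\rm prod}(p)$ and $R_{\rm solve}(p)$ be the least numbers of rounds in which accuracy $\eps$ can be reached with $p$ processors in the two models. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants.

\begin{thm}\label{thm:main}
Let $\ell\ge4$, $\kappa\ge2$, $1\le p\le\ell$, $0<\eps\le1/20$ and $\lambda=\ln(1/\eps)$. For the deterministic methods defined above,
\[
R_{\rm prod}(p)\asymp \ell\sqrt\kappa\left(\sqrt{\frac{\lambda}{p}}+\frac{\lambda}{p}\right),
\qquad
R_{\rm solve}(p)\asymp \ell\min\left\{1,\sqrt{\frac{\lambda}{p}}\right\}.
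\]
The upper bounds are attained by methods that are linear in $x_0$, use no inner products, and return every $x_j$ with error at most $\eps$. In the solve model they need only unshifted solves.
\end{thm}

The proof occupies Sections~\ref{sec:lower} and~\ref{sec:upper}. From now on we assume $\ell\ge4$ and $\kappa\ge2$. The theorem has the following consequences.
\begin{itemize}
\item With matrix--vector products, the optimal speed-up is
\[
R_{\rm prod}(1)/R_{\rm prod}(p)\asymp\min\{p,\sqrt{p\lambda}\}.
\]
Parallel efficiency stays bounded away from zero exactly when $p=O(\lambda)$.
\item With exact solves, the optimal speed-up is of order $\max\{1,\sqrt{p/\lambda}\}$, whatever the value of $\kappa\ge2$.
\item For $\lambda\le p\le\ell$, in either model, dividing the parallel time by a factor $S$ multiplies the work by a factor of order $S$, and the number of processors by a factor of order $S^2$.
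\end{itemize}

\section{Bounding the error from below via a transport problem}\label{sec:lower}

We place the solution on a line of sites, and arrange that a method learns about one new site per round. The solution is a broad pulse that travels along the line and ends beyond site $R$. Symmetric contractions can move a vector with little loss, as is familiar from the effect of a slowly rotating sequence of projections \cite{AV}. In our construction, querying block $j$ in round $r$ forces that block to pass all the transport across position $r$ through a single site. This absorbs a small part of the pulse. The expected loss caused by one query is $O(R/(\kappa\ell^2))$ wherever the query is placed, which leads to \eqref{eq:WR}.

\subsection{Reduction to schedules}

A \emph{schedule} is a sequence $Q=(Q_1,\dots,Q_R)$ of subsets of $\{1,\dots,\ell\}$, where $Q_r$ lists the blocks queried in round $r$. We put $|Q|=\sum_r|Q_r|$.

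Let $V=V_0\oplus\dots\oplus V_{R+1}$ be an orthogonal decomposition of a finite-dimensional Euclidean space. Write $V_{<r}$ and $V_{\le r}$ for the partial sums and $\Pi$ for the orthogonal projection onto $V_{R+1}$. Fix a unit vector $u_0\in V_0$. A \emph{causal family} assigns to every schedule symmetric operators $B_1,\dots,B_\ell$ on $V$, with $I\preceq B_j\preceq\kappa I$, such that
\begin{equation}\label{eq:causal}
j\in Q_r\quad\Longrightarrow\quad B_jV_{<r}\subseteq V_{\le r},\ \text{ and }B_j|_{V_{<r}}\text{ depends only on }Q_1,\dots,Q_r .
\end{equation}
The next lemma is the resisting oracle argument of \cite{Nem,WS}, adapted to schedules.

\begin{lem}\label{lem:oracle}
Fix a causal family and a method in the product model with $R$ rounds and work $W$. There are a schedule with $|Q|\le W$ and an instance of dimension $N=\dim V+W+1$ on which
\[
\|\widetilde x_\ell-x_\ell\|\ge\|\Pi B_\ell^{-1}\cdots B_1^{-1}u_0\|.
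\]
Every eigenvalue of $A_j$ is either $1$ or an eigenvalue of $B_j$.
\end{lem}

\begin{proof}
We build an isometry $U:V\to\mathbb R^N$ while the method runs. Define $U$ arbitrarily on $V_0$ and put $x_0=Uu_0$. The queries of round $r$ determine $Q_r$. Define $U$ on $V_r$ so that $UV_r$ is orthogonal to $UV_{<r}$ and to every vector queried in rounds $1,\dots,r$. Answer a query $(j,y)$ of this round by
\[
y+U(B_j-I)\big(U|_{V_{<r}}\big)^\top y ,
\]
which is already determined because of \eqref{eq:causal}. After the method has returned $\widetilde x_\ell$, define $U$ on $V_{R+1}$ with range orthogonal to $UV_{\le R}$, to all queried vectors, and to $\widetilde x_\ell$. The dimension $N$ leaves room for all these choices.

Put $A_j=I+U(B_j-I)U^\top$. A vector queried in round $r$ is orthogonal to $UV_{r'}$ for all $r'\ge r$, so every answer equals $A_jy$. Finally, $x_\ell=UB_\ell^{-1}\cdots B_1^{-1}u_0$, whereas $\widetilde x_\ell$ is orthogonal to $UV_{R+1}$.
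\end{proof}

\subsection{Transport with absorption at the queried sites}

Consider vectors $u$ indexed by the sites $r=-R,\dots,14R$, with standard basis $e_r$. Let $\nabla u(r)=u(r)-u(r-1)$, where $u(-R-1)=0$. Fix $0<\gamma\le1/2$ and a schedule $Q$. Let $\Gamma_j$ be the diagonal matrix whose entry at $r$ is $\gamma$ if $1\le r\le R$ and $j\in Q_r$, and is zero otherwise. Put
\[
\tau=\frac{8R}{\ell},\qquad M_j=\tau(\nabla+\Gamma_j),\qquad u_0=R^{-1/2}\sum_{-R<r\le0}e_r .
\]
We use both the implicit and the explicit upwind scheme:
\begin{align}
(I+M_j)u_j&=u_{j-1},\label{eq:imp}\\
u_j&=(I-M_j)u_{j-1}.\label{eq:exp}
\end{align}
Since $M_j$ is lower bidiagonal, both schemes have $u_j(-R)=0$. For the same reason, when $1\le r\le R$ the entries of $u_j$ at sites up to $r$ depend only on $Q_1,\dots,Q_r$.

\begin{lem}\label{lem:survive}
Let $\theta=1$ for \eqref{eq:imp}. For \eqref{eq:exp}, let $\theta=2$ and assume $\tau\le1/4$. Then
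\[
\Big(\sum_{r>R}u_\ell(r)^2\Big)^{1/2}\ge\frac1{11}\exp\Big(-\frac{24\,\theta\gamma|Q|}{\ell}\Big).
\]
\end{lem}

\begin{proof}
Let $X_0$ be uniform on $\{-R+1,\dots,0\}$, and let $X_j=X_{j-1}+n_j$, with jumps independent of each other and of $X_0$. For \eqref{eq:imp} take $\mathbb P(n_j=n)=\tau^n/(1+\tau)^{n+1}$, $n\ge0$. For \eqref{eq:exp} take $n_j=1$ with probability $\tau$, and $n_j=0$ otherwise. Solving the recurrences gives
\[
u_\ell(r)=\sqrt R\;\mathbb E\big[e^{-Y}\mathbf 1_{\{X_\ell=r\}}\big],\qquad -R\le r\le14R,
\]
where $e^{-Y}$ is a product of factors, one for each pair $(j,r')$ with $j\in Q_{r'}$.

For \eqref{eq:imp}, the factor is $(1+\tau\gamma/(1+\tau))^{-1}$ if $X_{j-1}\le r'\le X_j$, and $1$ otherwise. Given the jumps, this event confines $X_0$ to $n_j+1$ values. Its probability is therefore at most $(1+\tau)/R$. For \eqref{eq:exp}, the factor is $1-\tau\gamma/(1-\tau)\ge e^{-2\tau\gamma}$ if $X_{j-1}=X_j=r'$, and $1$ otherwise. This event has probability at most $1/R$. In both cases,
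\[
\mathbb EY\le\frac{\theta\tau\gamma|Q|}{R}=\frac{8\theta\gamma|Q|}{\ell}.
\]

The displacement $X_\ell-X_0$ has mean $8R$ and variance at most $\ell\tau(1+\tau)\le24R^2$, because $\ell\ge4$. By Chebyshev's inequality, the event $\Omega=\{2R\le X_\ell-X_0\le14R\}$ has probability at least $1/3$. On $\Omega$ we have $R<X_\ell\le14R$. Since $Y\ge0$, Jensen's inequality conditional on $\Omega$ gives
\[
\sum_{r>R}u_\ell(r)\ge\sqrt R\;\mathbb P(\Omega)\,e^{-\mathbb EY/\mathbb P(\Omega)}\ge\frac{\sqrt R}{3}e^{-3\mathbb EY}.
\]
The sum has $13R$ terms and $3\sqrt{13}<11$, so the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Symmetric blocks that reproduce the transport}

The matrix $M_j$ is not symmetric. However, we only need to reproduce its action on one vector. Fix $j$, let $r_1<\dots<r_m$ be the rounds $r$ with $j\in Q_r$, and put $r_0=-R$ and $r_{m+1}=14R$.

\begin{lem}\label{lem:sym}
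For every $u$ with $u(-R)=0$ there are vectors $w_0,\dots,w_m$, with $w_i$ supported on the sites $r_i,\dots,r_{i+1}$, such that
\[
\sum_{i=0}^mw_iw_i^\top u=M_ju,\qquad \Big\|\sum_{i=0}^mw_iw_i^\top\Big\|\le\frac{4\tau}{\gamma}.
\]
For $i<m$, the vector $w_i$ depends only on $\tau$, $\gamma$, $r_i$, $r_{i+1}$ and the entries of $u$ at the sites $r_i,\dots,r_{i+1}$.
\end{lem}

\begin{proof}
Write $a=r_i$ and $b=r_{i+1}$, and define
\[
h_i=\sum_{a<r\le b}\nabla u(r)\,e_r+\frac{1+\gamma}{2}u(a)\,e_a-\frac{1-\gamma}{2}u(b)\,e_b ,
\]
omitting the last term when $i=m$. At each of $r_1,\dots,r_m$ the coefficients of the two endpoint terms add up to $\gamma$. Hence $\sum_ih_i=(\nabla+\Gamma_j)u$.

Let $S=\sum_{a<r\le b}(\nabla u(r))^2$. The identity
\[
\sum_{a<r\le b}u(r)\nabla u(r)=\tfrac12\big(u(b)^2-u(a)^2+S\big)
\]
and the definition of $h_i$ give
\[
h_i^\top u\ge\frac S2+\frac\gamma2\big(u(a)^2+u(b)^2\big),\qquad
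\|h_i\|^2\le2S+u(a)^2+u(b)^2 .
\]
As $\gamma\le1/2$, it follows that $\|h_i\|^2\le(2/\gamma)\,h_i^\top u$.

Put $w_i=(\tau/h_i^\top u)^{1/2}h_i$ if $h_i\ne0$, and $w_i=0$ otherwise. Then $w_iw_i^\top u=\tau h_i$ and $\|w_i\|^2\le2\tau/\gamma$. The vectors with even $i$ have disjoint supports, and so do those with odd $i$. This proves the norm bound.
\end{proof}

\subsection{Trade-off between work and rounds}

We now combine the three lemmas.

\begin{thm}\label{thm:tradeoff}
Consider a deterministic method with $R$ rounds and work $W$.
\begin{enumerate}
\item[(a)] In the product model, if $R\le(\kappa-1)\ell/64$, there is an instance of dimension $O(R+W)$ on which
\[
\|\widetilde x_\ell-x_\ell\|\ge\frac1{11}\exp\Big(-\frac{768\,WR}{(\kappa-1)\ell^2}\Big).
\]
\item[(b)] In the solve model, if $R\le\ell/256$, there is an instance of dimension $O(\ell R+W)$ on which
\[
\|\widetilde x_\ell-x_\ell\|\ge\frac1{11}\exp\Big(-\frac{6144\,WR}{\ell^2}\Big).
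\]
In this instance every $A_j-I$ is an orthogonal projection.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $V_0$ be spanned by the sites $r\le0$, let $V_r$ be spanned by $e_r$ for $1\le r\le R$, and let $V_{R+1}$ be spanned by the sites $r>R$. Take
\[
\gamma=\frac{4\tau}{\kappa-1}=\frac{32R}{(\kappa-1)\ell}\le\frac12,
\]
and let $u_j$ solve \eqref{eq:imp}. Apply Lemma~\ref{lem:sym} to $u=u_j$ and put $B_j=I+\sum_iw_iw_i^\top$. Then $I\preceq B_j\preceq\kappa I$ and $B_ju_j=u_{j-1}$.

To check \eqref{eq:causal}, let $j\in Q_r$, so that $r=r_n$ for some $1\le n\le m$. The vectors $w_n,\dots,w_m$ are orthogonal to $V_{<r}$. The vectors $w_0,\dots,w_{n-1}$ lie in $V_{\le r}$. They are determined by $r_1,\dots,r_n$ and the entries of $u_j$ at sites up to $r$, and hence by $Q_1,\dots,Q_r$. The family is therefore causal, and Lemmas~\ref{lem:oracle} and~\ref{lem:survive} give the bound.

(b) Take $\gamma=16\tau=128R/\ell\le1/2$, so that $\tau\le1/32$, and let $u_j$ solve \eqref{eq:exp}. Attach $\ell$ further orthonormal basis vectors $e_{1,r},\dots,e_{\ell,r}$ to each site $r$. Group the sites into $V_0,\dots,V_{R+1}$ as before.

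Apply Lemma~\ref{lem:sym} to $u=u_{j-1}$. The matrix $G=(2w_i^\top w_{i'})_{i,i'=0}^m$ is tridiagonal and has norm at most $1/2$. Thus $I-G$ has a Cholesky factorization $C^\top C$ with $C$ upper bidiagonal. Define
\[
z_i=\sqrt2\,w_i+C_{i-1,i}\,e_{j,r_i}+C_{i,i}\,e_{j,r_{i+1}},\qquad C_{-1,0}=0 .
\]
The Gram matrix of these vectors is $G+C^\top C=I$, so $P_j=\sum_iz_iz_i^\top$ is an orthogonal projection. Put $B_j=I+P_j$. The vector $z_i$ is supported on the sites $r_i,\dots,r_{i+1}$, and column $i$ of $C$ depends only on $w_0,\dots,w_i$. Hence \eqref{eq:causal} holds as in (a).

We have $B_j^{-1}=I-P_j/2$. We claim that $B_j^{-1}\cdots B_1^{-1}u_0$ equals $u_j$ plus a combination of the vectors $e_{j',r}$ with $j'\le j$. If this holds for $j-1$, then applying $B_j^{-1}$ changes the part in the span of the $e_r$ to
\[
u_{j-1}-\sum_iw_iw_i^\top u_{j-1}=(I-M_j)u_{j-1}=u_j,
\]
and otherwise adds only multiples of the $e_{j,r}$. The claim follows by induction.

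On blocks with eigenvalues in $\{1,2\}$ we have $g(A_j)y=g(1)y+(g(2)-g(1))(A_j-I)y$. On such blocks the given method is therefore simulated by a method in the product model with the same $R$ and $W$. Applied to this simulation, Lemma~\ref{lem:oracle} produces blocks of exactly this kind. Lemma~\ref{lem:survive} gives the bound.
\end{proof}

For small $p$ we also need a bound on the work alone. It follows from a direct sum of the classical tridiagonal examples, and we prove it in Appendix~\ref{app:work}.

\begin{prop}\label{prop:work}
Let $\sigma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Every deterministic method in the product model with work $W$ has error at least $\frac17\sigma^{W/\ell}$ on some instance.
\end{prop}

\begin{proof}[Proof of \eqref{eq:WR} and of the lower bounds in Theorem~\ref{thm:main}]
For $\eps\le1/20$ we have $\ln\frac1{7\eps}\ge\lambda/3$ and $\ln\frac1{11\eps}\ge\lambda/6$. For $\kappa\ge2$ we have $\ln(1/\sigma)\le3/\sqrt\kappa$ and $\kappa-1\ge\kappa/2$. In the product model, Proposition~\ref{prop:work} therefore gives
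\begin{equation}\label{eq:W}
W\ge\ell\sqrt\kappa\,\lambda/9 .
\end{equation}
If $R\le(\kappa-1)\ell/64$, Theorem~\ref{thm:tradeoff}(a) gives $WR\ge\kappa\ell^2\lambda/9216$. Otherwise $R>\kappa\ell/128$, and \eqref{eq:W} gives $WR\ge\kappa\ell^2\lambda/1152$. This proves \eqref{eq:WR}. Putting $W=pR$ in \eqref{eq:WR} and \eqref{eq:W} yields
\[
R_{\rm prod}(p)\ge\ell\sqrt\kappa\,\max\Big\{\frac1{100}\sqrt{\frac\lambda p},\ \frac{\lambda}{9p}\Big\}.
\]
In the solve model, Theorem~\ref{thm:tradeoff}(b) shows that either $R>\ell/256$ or $pR^2\ge\ell^2\lambda/192^2$. Hence
\begin{equation}\label{eq:solvelower}
R_{\rm solve}(p)\ge\frac{\ell}{256}\min\Big\{1,\sqrt{\frac\lambda p}\Big\}.
\end{equation}
Both bounds hold for every $p\ge1$.
\end{proof}

\begin{rem}
The error bounds depend on the work only through $|Q|$. Several queries to one block in one round therefore count only once. Since $|Q|\le\ell R$, using more than $\ell$ processors gains at most a constant factor over using $\ell$.
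\end{rem}

\section{Attaining the bounds via windowed semi-iteration}\label{sec:upper}

We divide the blocks into consecutive windows of length $p$, padding the last window with identity blocks, and treat the windows in order. Within a window we use polynomial acceleration. A square-root degree for one window is to be expected from scalar approximation theory \cite{SV} and from \cite{BGN,CW,FQSP}. The main task here is to prevent errors from accumulating over the windows, which would replace $\lambda$ by $\lambda+\ln(\ell/p)$. We do this by bounding the error of each window by the energy that it dissipates.

Throughout this section, $\chi=\kappa$ in the product model and $\chi=1$ in the solve model.

\subsection{Expansion of one window}

Label the blocks of a window $A_1,\dots,A_p$, and put
\[
T=A_p^{-1}\cdots A_1^{-1},\qquad L_j=A_j-I,\qquad K_j=I-A_j^{-1}.
\]
Let $\phi_j(t)=(I+tL_j)^{-1}$ in the product model, and $\phi_j(t)=I-tK_j$ in the solve model. Then $F(t)=\phi_p(t)\cdots\phi_1(t)$ satisfies $F(1)=T$. Near $t=0$ we write $F(t)=\sum_{n\ge0}t^nF_n$.

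For an input vector $v$, let $v_j^{(n)}$ be the coefficient of $t^n$ in $\phi_j(t)\cdots\phi_1(t)v$. We have $v_j^{(0)}=v$ for $0\le j\le p$. For $n\ge1$ we have $v_0^{(n)}=0$ and
\begin{equation}\label{eq:picard}
v_j^{(n)}=-\sum_{i\le j}L_iv_i^{(n-1)}\quad\text{(products)},\qquad
v_j^{(n)}=-\sum_{i\le j}K_iv_{i-1}^{(n-1)}\quad\text{(solves)}.
\end{equation}
Thus $k$ rounds on $p$ processors yield $F_0v,\dots,F_kv$. We recover $F(1)v$ from these vectors by analytic continuation, after the following change of variable.

\begin{lem}\label{lem:param}
Let $0<s_0\le1/(2\sqrt\chi)$. There are a number $0<a\le4\chi s_0$ and a real rational function $t(s)$, independent of the blocks, with $t(1)=0$ and $t(s_0)=1$, such that the following holds. With $\rho(s)=1/(1+as)$, the function $f_j(s)=\rho(s)\phi_j(t(s))$ is analytic for $\Re s>0$ and satisfies $\|f_j(s)\|\le1$ there. Moreover, for $\Re s\ge s_0/2$,
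\begin{equation}\label{eq:split}
f_j(s)=\rho(s)A_j^{-1}+K_j^{1/2}E_j(s)K_j^{1/2},\qquad\|E_j(s)\|\le5 .
\end{equation}
\end{lem}

\begin{proof}
In the product model, put
\[
\beta=\frac{1-\kappa s_0^2}{s_0}\ge\frac{3}{4s_0},\qquad a=\frac{\kappa-1}{\beta},\qquad t(s)=\frac{1-s^2}{s(\beta+(\kappa-1)s)} .
\]
Then $t(1)=0$, $t(s_0)=1$ and $a\le\frac43\kappa s_0$. Multiplying out gives
\[
(1+as)\big(I+t(s)L_j\big)=I+\frac1\beta\Big(s(\kappa I-A_j)+\frac1s(A_j-I)\Big).
\]
For $\Re s>0$ this matrix is normal and its eigenvalues have real part at least $1$. Its inverse $f_j(s)$ is therefore an analytic contraction. The resolvent identity gives \eqref{eq:split} with $E_j=(1-t)f_j$. For $\Re s\ge s_0/2$ we have
\[
|t(s)|\le\frac1{\beta|s|}+\frac1{\kappa-1}\le\frac{11}3,
\]
so $\|E_j\|\le5$.

In the solve model, put $a=2s_0/(1-s_0)\le4s_0$, $\psi(s)=(s-s_0)/(s+s_0)$ and $t=1-\psi/\rho$. Since $\psi(1)=\rho(1)$ and $\psi(s_0)=0$, we have $t(1)=0$ and $t(s_0)=1$. Now $f_j=\rho(I-K_j)+\psi K_j$. Its eigenvalues are convex combinations of $\rho$ and $\psi$, both of modulus at most $1$. Equation \eqref{eq:split} holds with $E_j=\psi I$.
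\end{proof}

\subsection{Error in terms of dissipated energy}

For $x,z\in\mathbb C^N$ define
\[
d(x)=\big(\|x\|^2-\|Tx\|^2\big)^{1/2},\qquad d_*(z)=\big(\|z\|^2-\|T^\top z\|^2\big)^{1/2}.
\]

\begin{lem}\label{lem:twosided}
If $\Re s=s_0/2$, then
\[
\big|z^*\rho(s)^p\big(F(t(s))-T\big)x\big|\le110\,\frac{|s+s_0|^2}{s_0^2}\,d(x)\,d_*(z).
\]
\end{lem}

\begin{proof}
We omit the argument $s$. Substitute \eqref{eq:split} into $\rho^pF(t)=f_p\cdots f_1$. Group the terms according to the first and last factors in which the second summand of \eqref{eq:split} is chosen. This gives
\begin{equation}\label{eq:duhamel}
z^*\rho^p\big(F(t)-T\big)x=(y')^*(E+EGE)\,y .
\end{equation}
Here $E=\operatorname{diag}(E_1,\dots,E_p)$, the block matrix $G$ is strictly lower triangular with
\[
G_{ji}=K_j^{1/2}f_{j-1}\cdots f_{i+1}K_i^{1/2},\qquad j>i,
\]
and the block vectors $y$ and $y'$ are given by
\[
y_j=\rho^{j-1}K_j^{1/2}A_{j-1}^{-1}\cdots A_1^{-1}x,\qquad
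y'_j=\overline\rho^{\,p-j}K_j^{1/2}A_{j+1}^{-1}\cdots A_p^{-1}z .
\]
Since $|\rho|\le1$ and $K_j\preceq I-A_j^{-2}$, telescoping gives $\|y\|\le d(x)$ and $\|y'\|\le d_*(z)$.

It remains to bound $G$. Put $D_j=(I-f_j^*f_j)^{1/2}$. As $f_j$ is normal, the matrix
\[
\begin{pmatrix}f_j&D_j\\D_j&-f_j^*\end{pmatrix}
\]
is unitary; this is the Halmos dilation \cite{Halmos}. For a block vector $g$, let $\xi_0=0$ and $\xi_j=f_j\xi_{j-1}+D_jg_j$. Then
\[
\|\xi_j\|^2+\|D_j\xi_{j-1}-f_j^*g_j\|^2=\|\xi_{j-1}\|^2+\|g_j\|^2 .
\]
Summing over $j$ shows that the map $g\mapsto(D_j\xi_{j-1})_j$ has norm at most $2$. This map is $G$ with every $K_j^{1/2}$ replaced by $D_j$.

To compare $K_j$ with $D_j^2$, let $h$ be an analytic map from the right half-plane to the open unit disc. By the Schwarz--Pick lemma, $h$ does not increase hyperbolic distances. The function $\ln(1-|w|^2)$ is $1$-Lipschitz for the hyperbolic metric $2|dw|/(1-|w|^2)$. With $q=|s-s_0|/|s+s_0|$, we obtain
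\[
\frac{1-|h(s_0)|^2}{1-|h(s)|^2}\le\frac{1+q}{1-q}\le\frac4{1-q^2}=\frac{2|s+s_0|^2}{s_0^2}=:H .
\]
Apply this to each eigenvalue of $f_j$, in an eigenbasis of $A_j$. Since $f_j(s_0)=\rho(s_0)A_j^{-1}$ with $0<\rho(s_0)<1$, we get $K_j\preceq I-f_j(s_0)^2\preceq HD_j^2$. These matrices commute, so $\|G\|\le2H$. Hence $\|E+EGE\|\le5+50H\le55H$, and the result follows from \eqref{eq:duhamel}.
\end{proof}

\begin{prop}\label{prop:window}
Let $0<\delta\le1$, $\mu=\ln(1760/\delta)$ and $k=\lceil4\sqrt\chi\,(\mu+\sqrt{p\mu})\rceil$. In each model there are real numbers $b_0,\dots,b_k$, depending only on $p$, $\kappa$ and $\delta$, such that $\widetilde T=\sum_{n=0}^kb_nF_n$ satisfies
\begin{equation}\label{eq:window}
|z^*(\widetilde T-T)x|\le\delta\,d(x)\,d_*(z)\qquad\text{for all }x,z\in\mathbb C^N .
\end{equation}
\end{prop}

\begin{proof}
Take $s_0=\min\{1/(2\sqrt\chi),\,k/(8\chi p)\}$ and $\zeta(s)=(1-s)/(1+s)$. Define
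\[
\omega(s)=\Big(\frac{\rho(s)}{\rho(s_0)}\Big)^p\Big(\frac{\zeta(s_0)}{\zeta(s)}\Big)^{k+1}\Big(\frac{2s_0}{s+s_0}\Big)^3,
\qquad
J[g]=\frac1{2\pi i}\int_{\Re s=s_0/2}\frac{g(s)\,\omega(s)}{s-s_0}\,ds,
\]
with the line traversed downwards. By Lemma~\ref{lem:param}, the integrands for $g=F\circ t$ and $g=1$ are $O(|s|^{-4})$ to the right of the line, and their only possible poles there are $s_0$ and $1$. We have $\omega(s_0)=1$. At $s=1$, the function $\omega$ has a pole of order $k+1$ and $t$ vanishes. The residue theorem gives
\[
J[F\circ t]=T-\sum_{n=0}^kc_nF_n,\qquad J[1]=1-c_0,\qquad
c_n=-\operatorname*{Res}_{s=1}\frac{t(s)^n\omega(s)}{s-s_0}\in\mathbb R .
\]
Consequently,
\begin{equation}\label{eq:residue}
J[F\circ t-T]=c_0T-\sum_{n=0}^kc_nF_n .
\end{equation}

On the line of integration, $|\zeta(s)|\ge\zeta(s_0/2)\ge e^{s_0}\zeta(s_0)$. By the choices of $s_0$ and $k$,
\[
\rho(s_0)^{-p}\Big|\frac{\zeta(s_0)}{\zeta(s)}\Big|^{k+1}\le e^{4\chi ps_0^2-ks_0}\le e^{-ks_0/2}\le e^{-\mu}.
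\]
Also $|s+s_0|\le3|s-s_0|$ on this line. Writing $s=s_0(\frac12+i\eta)$, we find
\[
\frac1{2\pi}\int110\,\frac{|s+s_0|^2}{s_0^2}\,\frac{8s_0^3}{|s+s_0|^3}\,\frac{|ds|}{|s-s_0|}
\le\frac{2640}{2\pi}\int_{-\infty}^\infty\frac{d\eta}{9/4+\eta^2}=880 .
\]
Since $880e^{-\mu}=\delta/2$, Lemma~\ref{lem:twosided} gives $|z^*J[F\circ t-T]x|\le\frac\delta2d(x)d_*(z)$. The same estimate, with $|\rho|^p\le1$, gives $|J[1]|\le\delta/2$, so $c_0\ge1/2$. By \eqref{eq:residue}, the coefficients $b_n=c_n/c_0$ satisfy \eqref{eq:window}.
\end{proof}

\subsection{Composition of the windows}

The complete method runs $k$ rounds of \eqref{eq:picard} in each window and returns $\sum_nb_nv_j^{(n)}$ for the $j$-th block of that window. The last of these vectors is the input to the next window.

\begin{thm}\label{thm:upper}
Let $0<\eps\le1$ and $1\le p\le\ell$, and take $\delta=\eps/4$. On every instance, this method returns every $x_j$ with error at most $\eps$. It uses $p$ processors and
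\[
\lceil\ell/p\rceil\,\big\lceil4\sqrt\chi\,(\mu+\sqrt{p\mu})\big\rceil
\]
rounds, where $\mu=\ln(7040/\eps)$.
\end{thm}

\begin{proof}
Let $x$ and $z$ be unit vectors, and put $c=|z^*Tx|$. Both $\|Tx\|$ and $\|T^\top z\|$ are at least $c$, so $d(x)d_*(z)\le1-c^2$. For complex $\xi$ with $|\xi|\le1/(2\delta)$, the bound \eqref{eq:window} gives
\[
\big|z^*\big(T+\xi(\widetilde T-T)\big)x\big|\le c+\tfrac12(1-c^2)\le1 .
\]
Thus $T+\xi(\widetilde T-T)$ is a contraction.

Let $P(\xi)$ be the ordered product of these contractions over all windows. It is a matrix polynomial with $\|P(\xi)\|\le1$ for $|\xi|\le1/(2\delta)$. The exact operator is $P(0)$ and the computed operator is $P(1)$. The Schwarz lemma, applied to $P(\xi)-P(0)$, gives $\|P(1)-P(0)\|\le4\delta=\eps$. This proves the bound for $x_\ell$. The output for $x_j$ does not depend on later blocks, and the same argument applies with those blocks replaced by the identity.
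\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
We have $\mu\asymp\lambda$ and $\lceil\ell/p\rceil\le2\ell/p$. Theorem~\ref{thm:upper} therefore gives $O(\ell\sqrt\chi(\sqrt{\lambda/p}+\lambda/p))$ rounds. This is the claim for the product model, and for the solve model when $p\ge\lambda$. When $p<\lambda$, sequential time stepping solves the problem in $\ell$ rounds of the solve model.
\end{proof}

\begin{rem}
Transposing $F_n$ reverses the order of the blocks. Hence $P(1)^\top$ is applied by the same method with the windows, and the blocks within them, in reverse order. The resulting covariance operator $P(1)P(1)^\top$ is symmetric positive semidefinite at every accuracy.
\end{rem}

\begin{rem}
The variation of the blocks is essential to Theorem~\ref{thm:main}. If all blocks equal $A$, Proposition~\ref{prop:window} with $p=\ell$ gives a polynomial in $A$ of degree $O(\sqrt\kappa(\sqrt{\ell\lambda}+\lambda))$. A single processor can apply it in that many rounds.
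\end{rem}

\section{Averaged preconditioners and smooth coefficients}\label{sec:ext}

One choice proposed in \cite{TGPW} for the representative block is an average. A product with the assembled mean $\widehat A=\ell^{-1}\sum_jA_j$ is cheap in practice, but costs $\ell$ queries in our models. The next result shows that this charge is not responsible for the lower bounds.

\begin{cor}\label{cor:mean}
Let $\ell\ge8$ be even, and require all of $x_1,\dots,x_\ell$ to be computed with error at most $\eps$. The estimates of Theorem~\ref{thm:main} remain valid when the instances are restricted to those with $\widehat A=\frac{\kappa+1}2I$.
\end{cor}

\begin{proof}
Given an instance with $\ell/2$ blocks, append $A_{j+\ell/2}=(\kappa+1)I-A_j$ for $1\le j\le\ell/2$. The new instance has the stated mean, and its blocks have eigenvalues in $[1,\kappa]$. In either model, a query to $A_{j+\ell/2}$ is simulated by one query to $A_j$. The method must approximate $x_{\ell/2}$, so the lower bounds for $\ell/2$ blocks apply. The upper bounds are unchanged.
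\end{proof}

On these instances the block $\alpha$-circulant preconditioner built from $\widehat A$ is a known matrix, for every $\alpha$. The lower bounds thus hold even if that preconditioner is applied exactly and at no cost.

The obstruction also persists for coefficients that are smooth in time. Fix a smooth function $\vartheta$ with compact support in $(0,1)$, with $0\le\vartheta\le1$ and $\int_0^1\vartheta=\ln2$.

\begin{cor}\label{cor:smooth}
Consider $x'(t)=-L(t)x(t)$ on $[0,\ell]$ with $\|x(0)\|=1$, where $L$ is smooth and symmetric, $0\preceq L(t)\preceq I$, and $\|L^{(n)}(t)\|\le\|\vartheta^{(n)}\|_\infty$ for all $n\ge1$. Suppose that a deterministic method computes $x(\ell)$ with error at most $\eps\le1/20$ for all such problems, in every dimension. If it accesses $L$ only through $p$ evaluations $g(L(t))y$ per round, with $g$, $t$ and $y$ of its choice, then it needs at least $\frac{\ell}{256}\min\{1,\sqrt{\lambda/p}\}$ rounds.
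\end{cor}

\begin{proof}
For orthogonal projections $P_1,\dots,P_\ell$, put $L(t)=\vartheta(t-j+1)P_j$ on $[j-1,j]$. The propagator over this interval is $I-P_j/2=(I+P_j)^{-1}$. Every evaluation $g(L(t))y$ is one query to some $A_j=I+P_j$ in the solve model. Theorem~\ref{thm:tradeoff}(b) uses only blocks of this form, so the proof of \eqref{eq:solvelower} applies.
\end{proof}

\section{Conclusions}\label{sec:conc}

We determined, up to absolute constants, the worst-case parallel time of deterministic black-box solvers for implicit diffusion with varying blocks. The answer covers every number of processors up to $\ell$, both for matrix--vector products and for exact solves. Beyond about $\ln(1/\eps)$ processors, the optimal speed-up grows like the square root of their number. No preconditioner or budget allocation that can be expressed in these models removes this loss of efficiency. Requiring the solver to be a fixed linear operator, as covariance modelling does, costs at most a constant factor.

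The results have limitations. The hard instances are general symmetric matrices rather than finite difference stencils, and further structure can permit better efficiency, as in \cite{NS}. The lower bounds do not cover randomized methods. Nor do they cover methods that read matrix entries or use preassembled combinations of blocks, apart from the mean treated in Corollary~\ref{cor:mean}. The constants are not optimized, and are too far apart to predict performance for $\ell\approx10$. Finally, the algorithm of Section~\ref{sec:upper} is analysed in exact arithmetic only. A practical version would need a better conditioned basis than \eqref{eq:picard}, and we have not tested one numerically.

\appendix
\section{Lower bound on the total work}\label{app:work}

\begin{proof}[Proof of Proposition~\ref{prop:work}]
Let the method have $R$ rounds. For $0\le r\le R+1$, let $V_r$ have orthonormal basis $e_{1,r},\dots,e_{\ell,r}$, and put $u_0=\ell^{-1/2}\sum_je_{j,0}$.

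Fix $j$, and let $r_1<\dots<r_m$, with $m=m_j$, be the rounds $r$ with $j\in Q_r$. Put $v_0=e_{j,0}$, $v_i=e_{j,r_i}$ for $1\le i\le m$, and $v_{m+1}=e_{j,R+1}$. Let $\eta_0=\eta_{m+1}=\sqrt{1-\sigma}$, and let $\eta_i=1$ otherwise. Define
\[
B_j=I+\frac{\kappa-1}{4}\sum_{i=0}^m(\eta_iv_i-\eta_{i+1}v_{i+1})(\eta_iv_i-\eta_{i+1}v_{i+1})^\top .
\]
The sum has norm at most $4$, so $I\preceq B_j\preceq\kappa I$. Only the terms with $i<n$ act on $V_{<r_n}$, which gives \eqref{eq:causal}.

Using $(\kappa-1)(1-\sigma)^2=4\sigma$, one checks componentwise that
\[
B_j\sum_{i=0}^{m+1}\frac{\sigma^i}{\eta_i}v_i=\frac{1+\sigma}{\eta_0}v_0 .
\]
The component of $B_j^{-1}v_0$ along $v_{m+1}$ is therefore $\sigma^{m+1}/(1+\sigma)$. The operators $B_j-I$ act on mutually orthogonal subspaces. By convexity,
\[
\|\Pi B_\ell^{-1}\cdots B_1^{-1}u_0\|^2=\frac1\ell\sum_{j=1}^\ell\frac{\sigma^{2m_j+2}}{(1+\sigma)^2}\ge\Big(\frac{\sigma}{1+\sigma}\Big)^2\sigma^{2|Q|/\ell}.
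\]
For $\kappa\ge2$ we have $\sigma/(1+\sigma)=(1-\kappa^{-1/2})/2>1/7$. Lemma~\ref{lem:oracle} completes the proof.
\end{proof}

\end{document}
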